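# A Square-Root Law for Greedy Rules for the Single-Sink Fixed-Charge Transportation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The single-sink fixed-charge transportation problem (SSFCTP) asks for the cheapest way to meet a demand $D$ from $n$ capacitated suppliers, each with a fixed charge and a unit cost. The adaptive greedy procedure ranks the suppliers by an index computed from a supplier's own data and the residual demand. It is known to have no constant worst-case ratio. This paper asks how well any such index can do. For integer capacities and demand, it is shown that the best ratio of a deterministic index lies between $\sqrt{H_D}$ and $\sqrt{H_D}+1$, where $H_D$ is the $D$th harmonic number. The usual index has ratio at least $H_D$. In terms of $n$, the best ratio is $\Theta(\sqrt n)$. If the costs are unrestricted, the lower bound $\sqrt{H_D}$ persists for deterministic rules with any finite memory, even when the solution is afterwards re-optimized over the selected suppliers. The memory needed to escape the square-root law is determined up to $O(\log\log D)$ bits. In contrast, a randomly drawn index has expected ratio at most 10.

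*Key words:* fixed-charge transportation problem, min-knapsack problem, greedy algorithms, priority algorithms, worst-case analysis

## 1 Introduction

In the single-sink fixed-charge transportation problem (SSFCTP), a sink with demand $D$ is served by suppliers $j=1,\dots,n$. Supplier $j$ can deliver at most $b_j$ units, and a delivery of $x_j>0$ units costs $f_j+c_jx_j$. The optimal cost is

$$
Z=\min\Big\{\sum_{j=1}^n (c_jx_j+f_jy_j)\;:\;\sum_{j=1}^n x_j=D,\ \ 0\le x_j\le b_jy_j,\ \ y_j\in\{0,1\}\Big\}. \tag{1}
$$

Throughout, the costs are non-negative reals, the demand $D\ge2$ and the capacities $1\le b_j\le D$ are integers, and $\sum_j b_j\ge D$. If all $c_j$ vanish, (1) is the min-knapsack problem (min-KP). We write $H_k=1+\frac12+\dots+\frac1k$.

Herer et al. (1996) proposed a heuristic that Görtz and Klose (2006) call the adaptive greedy procedure. While a residual demand $r>0$ remains, it selects an unused supplier minimizing

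$$
c_j+\frac{f_j}{\min\{b_j,r\}} \tag{2}
$$

and ships as much as possible from it. Görtz and Klose refuted a claim of Chauhan et al. (2004) that this is a 2-approximation algorithm by giving instances with ratio at least $(n-1)/2$. For the min-KP, the procedure is the classical greedy covering method, whose ratio is at most $H_D$ by a result of Dobson (1982).

Constant ratios have been obtained by other means. Görtz and Klose (2006) reach 2 and $3/2$ by comparing many trial solutions, following Gens and Levner (1979) and Csirik et al. (1991). Carnes and Shmoys (2015) reach 2 with a primal-dual method. Aardal et al. (2015) give a fully polynomial approximation scheme, even for a cardinality-constrained version of the problem.

These results leave open whether the adaptive greedy procedure fails because of formula (2) or because of its form. Can it be repaired by ranking the suppliers with some other function of $(f_j,c_j,b_j)$ and $r$? If not, what else does a greedy rule have to remember? The rules in question are special priority algorithms in the sense of Borodin et al. (2003), a model that Angelopoulos and Borodin (2004) applied to set cover and facility location. A general priority algorithm may, however, recall all of its earlier selections. For rules that see only the residual demand, we know of no earlier guarantee below the logarithmic one, and of no lower bound that excludes a constant.

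This paper answers both questions. Sect. 2 defines the rules and derives a bound on the optimal cost. Sect. 3 shows that a simple discount in (2) gives the ratio $1+\sqrt{H_D}$, and that no deterministic rule with finitely many states has a ratio below $\sqrt{H_D}$. Sect. 4 shows that remembering the amount paid so far gives the ratio 2, the best constant for any deterministic greedy rule. If the costs $f_j+c_jb_j$ lie between 1 and $C$, the change from order $\sqrt{H_D}$ to a constant ratio occurs at $\log_2\log_2C\pm O(\log\log D)$ bits of memory. Sect. 5 shows that a random choice of the index can replace this memory, and Sect. 6 summarizes the findings.

## 2 Greedy rules and a bound on the optimal cost

A *greedy rule* has a set $Q$ of states, one of which is initial. A pair $(q,r)$ of a state and a residual demand is called a *configuration*. For each configuration, the rule specifies a linear order on all possible triples $(f,c,b)$. It operates as follows.

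*Step 1:* Set $r=D$ and let $q$ be the initial state.

*Step 2:* Select an unused supplier $j$ whose triple $(f_j,c_j,b_j)$ comes first in the order belonging to $(q,r)$. Set $x_j=\min\{b_j,r\}$.

*Step 3:* Replace $q$ by a state determined by $q$, $r$ and the triple of $j$. Set $r:=r-x_j$. If $r>0$, return to Step 2.

The orders and state transitions are arbitrary and need not be computable. A rule with a single state is an *index rule*. A rule *has ratio $R$* on a class of instances if its cost is at most $RZ$ on each of them. The rule may be tailored to the class, and so may depend on $D$ or on a bound for $n$.

By *clean-up* we mean replacing the rule's solution with an optimal solution among those that use only the selected suppliers. This is at least as strong as re-optimizing the flows or deleting redundant suppliers. Clean-up is applied only where this is stated.

Particular rules will be described by scores. The least score comes first. An unused supplier is *small* if $b_j<r$ and *big* otherwise, and ties are broken first in favour of big suppliers and then lexicographically. Let $e_j=c_j+f_j/b_j$.

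All our upper bounds refer to the following *basic sequence*. Start with $r_0=D$ and $P_0=0$. At step $i=0,1,\dots$, select a small supplier $j_i$ with least $e_j$ and set

$$
p_i=e_{j_i},\qquad r_{i+1}=r_i-b_{j_i},\qquad P_{i+1}=P_i+p_ib_{j_i}.
$$

Let $m$ be the first step at which there is no small supplier, and put $p_m=\infty$. The cheapest way of finishing at step $i$ with a single supplier costs

$$
G_i=\min\{f_j+c_jr_i : j\text{ is big at step }i\},
$$

where the empty minimum is $\infty$. A big supplier stays big. Hence $p_i$ is non-decreasing and $G_i$ is non-increasing. Feasibility gives $G_m<\infty$.

Define the *projected cost* $K_i=P_i+p_ir_i$. For $i<m$ we have $P_{i+1}\le K_i$, and summation by parts with $p_{-1}=0$ gives

$$
K_i=\sum_{h=0}^{i}(p_h-p_{h-1})\,r_h. \tag{3}
$$

The next lemma says that the projected cost stays below $Z$ until a cheap way of finishing is available. Inequality (4) in its proof is a variant of Lemma 1 of Görtz and Klose (2006).

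**Lemma 1.** *There is a step $\tau\in\{0,\dots,m\}$ such that $K_i\le Z$ for all $i<\tau$ and $G_i\le Z$ for all $i\ge\tau$. In particular, $P_\tau\le Z$.*

*Proof.* Let $x^*$ be optimal. The suppliers selected before step $i$ have total capacity $D-r_i<D$, so some supplier with $x_j^*>0$ is still unused. Among these, let $t_i$ have the least $e_j$. The values $e_{t_i}$ are non-decreasing. Let $\tau$ be the first step $i$ at which $t_i$ is big. It exists because no supplier is small at step $m$. For $i<\tau$ we have $p_i\le e_{t_i}$.

Fix $i\le\tau$ and write $t=t_i$. Every supplier selected before step $i$ has $e_j\le e_t$, and every unused supplier with $x_j^*>0$ has $e_j\ge e_t$. Since supplier $j$ contributes at least $e_jx_j^*$ to $Z$,

$$
\begin{aligned}
Z&\ge f_t+c_tx_t^*+e_t(D-x_t^*)+\sum_{j\ne t}(e_j-e_t)x_j^*\\
&\ge f_t+c_tx_t^*+e_t(D-x_t^*)+\sum_{h<i}(p_h-e_t)b_{j_h}\\
&=P_i+e_tr_i+f_t\,(1-x_t^*/b_t).
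\end{aligned} \tag{4}
$$

For $i<\tau$ this gives $K_i\le Z$.

Now let $i=\tau$. If $x_t^*\ge r_\tau$, then $f_t+c_tr_\tau\le Z$ holds directly. Otherwise (4) gives

$$
Z\ge e_tr_\tau+f_t(1-r_\tau/b_t)=f_t+c_tr_\tau .
$$

As $t$ is big, $G_i\le G_\tau\le Z$ follows for all $i\ge\tau$. □

A *threshold rule* gives each big supplier the score $f_j+c_jr$, and scores the small suppliers by a strictly increasing function of $e_j$ that may depend on the configuration. Such a rule follows the basic sequence. If $T_i$ is the score of $j_i$, with $T_m=\infty$, the rule stops at the first step $\sigma$ with $G_\sigma\le T_\sigma$ and pays $P_\sigma+G_\sigma$.

The basic sequence is found by one pass through the suppliers sorted by $e_j$. The values $G_i$ lie on the lower envelope of a growing set of lines, which an on-line convex hull algorithm maintains (Preparata, 1979). All these quantities can thus be computed with $O(n\log n)$ arithmetic operations.

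## 3 Index rules and rules with finitely many states

### 3.1 A discounted adaptive greedy procedure

Fix $\alpha\ge1$ and divide the index (2) of every big supplier by $\alpha$. This is the threshold rule with $T_i=\alpha p_ir_i$. Its cost is denoted by $Z^\alpha$. Up to tie-breaking, $\alpha=1$ gives the adaptive greedy procedure.

**Proposition 1.** *With $\Lambda=\min\{n,H_D\}$,*

$$
Z^\alpha\le\max\Big\{\alpha,\ 2+\frac{\Lambda-1}{\alpha}\Big\}\,Z .
$$

*In particular, $\alpha=1+\sqrt{H_D}$ gives an index rule of ratio $1+\sqrt{H_D}$ on the instances with demand $D$. Likewise, $\alpha=1+\sqrt n$ gives the ratio $1+\sqrt n$ on the instances with at most $n$ suppliers.*

*Proof.* Let $\sigma$ be the step at which the rule stops.

*Case 1: $\sigma<\tau$.* Then $Z^\alpha\le P_\sigma+\alpha p_\sigma r_\sigma\le\alpha K_\sigma\le\alpha Z$.

*Case 2: $\sigma\ge\tau$.* For $\tau\le i<\sigma$ we have $\alpha p_ir_i<G_i\le Z$. Therefore

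$$
Z^\alpha=P_\tau+\sum_{i=\tau}^{\sigma-1}p_i(r_i-r_{i+1})+G_\sigma
\le 2Z+\frac Z\alpha\sum_{i=\tau}^{\sigma-1}\frac{r_i-r_{i+1}}{r_i}.
$$

The last sum has at most $n-1$ terms, each below 1. Its $i$th term is also at most $H_{r_i}-H_{r_{i+1}}$, and $r_\sigma\ge1$. The sum is thus at most $\Lambda-1$.

The two special cases follow from the identity $2+(x-1)/(1+\sqrt x)=1+\sqrt x$. □

### 3.2 A matching lower bound

The lower bounds use only min-KP instances. Each is built from a list of capacities $b_i$ with sum $D$ and positive weights $\omega_i$ with sum $\Omega$. Two lists are needed.

*List A:* $b_i=1$ and $\omega_i=1/i$ for $i=1,\dots,D$. Here $\Omega=H_D$.

*List B:* $b_i=2^{i-1}$ and $\omega_i=1/2$ for $i=1,\dots,N$. Here $D=2^N-1$ and $\Omega=N/2$.

In either list, every non-empty subset of total capacity $r$ contains a member $u$ with

$$
\lceil r/b_u\rceil\,\omega_u\le1. \tag{5}
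$$

Indeed, let $u$ be the largest index in the subset. Then $u\ge r$ in list A, and $2b_u>r$ in list B.

Fix $0<\theta\le1$. For $V>0$, the instance $I(V)$ has demand $D$. It consists of *list suppliers* with capacities $b_i$ and fixed charges $\theta\omega_iV$, and one *reserve supplier* with capacity $D$ and fixed charge $V$. All these suppliers have different triples.

The optimal cost of $I(V)$ is at most $V$. A rule that does not select the reserve supplier needs the entire list and pays $\theta\Omega V$, with or without clean-up. The adaptive greedy procedure does exactly this on list A whenever $\theta<1$. Together with Prop. 1, this places its worst-case ratio between $H_D$ and $H_D+1$.

If $\theta\Omega>R$, a rule of ratio $R$ must therefore select the reserve supplier at some point. This choice can be justified by the amount already paid. A rule with little memory can, however, be led into the same configuration at almost no cost. The following lemma makes this precise by a cut-and-paste argument of the kind familiar from finite automata.

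**Lemma 2.** *Consider a greedy rule of ratio $R$ on the instances with demand $D$, and let $V\min_i\omega_i>R\,\Omega V'$. Suppose that its runs on $I(V')$ and $I(V)$ both pass through a configuration $(q,r)$ with $r>0$. Suppose also that the run on $I(V)$ leaves a list supplier $u$ unused. Then*

$$
1\le R\,\theta\Big(\Omega\,\frac{V'}V+\lceil r/b_u\rceil\,\omega_u\Big). \tag{6}
$$

*For list A, this also holds if the rule has ratio $R$ only after clean-up.*

*Proof.* We first show that whenever the run on $I(V')$ selects a list supplier, this supplier precedes every supplier $w$ of $I(V)$ in the current order.

Suppose not, and consider the first step at which a given $w$ violates the claim. Apply the rule to the instance formed by the list suppliers of $I(V')$ and $w$. The rule repeats the earlier selections and then selects $w$. It pays at least $\theta V\min_i\omega_i>R\theta\Omega V'$, whereas the optimal cost is at most $\theta\Omega V'$. This is a contradiction. For list A, clean-up cannot remove $w$: either $w$ is the reserve supplier and was selected last, or exactly $D$ suppliers of capacity 1 were selected.

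Now form an instance $J$ with demand $D$ from

- the suppliers that the run on $I(V')$ selects before reaching $(q,r)$,
- the suppliers that are unused when the run on $I(V)$ reaches $(q,r)$, and
- $\lceil r/b_u\rceil-1$ further copies of $u$.

By the claim, the rule first selects the suppliers of the first group, in their original order, and arrives at $(q,r)$. From there on it sees the same triples as in the run on $I(V)$. The copies of $u$ make no difference, since that run never selects $u$.

The run on $I(V)$ leaves part of the list unused, so it ends with the reserve supplier. The same is then true of the run on $J$. The other selected suppliers have total capacity less than $D$, so the cost is at least $V$ even after clean-up.

On the other hand, the first group and $\lceil r/b_u\rceil$ suppliers with the triple of $u$ meet the demand. They cost at most $\theta\Omega V'+\lceil r/b_u\rceil\theta\omega_uV$. This proves (6). □

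**Proposition 2.** *Consider a greedy rule with finitely many states.*

*(a) If it has ratio $R$ on the min-KP instances with demand $D$, with or without clean-up, then $R\ge\sqrt{H_D}$.*

*(b) If $n\ge4$ and it has ratio $R$ on the min-KP instances with at most $n$ suppliers and demand $2^{n-2}-1$, then $R\ge\sqrt{(n-2)/2}$.*

*Proof.* Use list A for (a), and list B with $N=n-2$ for (b). With list B, the residual demand determines which capacities have been selected. The first two groups of $J$ then contain $N+1$ suppliers together. We shall apply Lemma 2 only with $\lceil r/b_u\rceil\le2$ in this case, so all instances involved have at most $n$ suppliers.

Assume $R^2<\Omega$, and choose $\theta$ with $R/\Omega<\theta<1/R$. Choose $M>1$ so large that

$$
M\min_i\omega_i>R\,\Omega\qquad\text{and}\qquad R\theta\,(\Omega/M+1)<1 .
$$

Since $\theta\Omega>R$, the rule selects the reserve supplier on each of the instances $I(M),I(M^2),\dots$ There are only $|Q|D$ configurations. Hence two of these runs, on $I(V')$ and $I(V)$ with $V\ge MV'$, select it in the same configuration $(q,r)$.

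The list suppliers left unused by the run on $I(V)$ have total capacity $r$, so one of them satisfies (5). Lemma 2 now gives $1\le R\theta(\Omega/M+1)<1$, a contradiction. □

Props. 1 and 2 together give the main result.

**Proposition 3.** *On the instances with demand $D$, the best worst-case ratio of an index rule lies between $\sqrt{H_D}$ and $\sqrt{H_D}+1$. The same bounds hold if any finite number of states and clean-up are allowed. On the instances with at most $n$ suppliers, the best ratio without clean-up is $\Theta(\sqrt n)$, both for index rules and for rules with finitely many states.*

## 4 Rules that remember the amount paid

### 4.1 A 2-approximation rule

The proof of Prop. 2 suggests that the missing information is the amount $P$ paid so far. Take $P$ as the state, and add the surcharge $P/r$ to the index (2) of every small supplier. This is the threshold rule with $T_i=K_i$. It applies the rent-or-buy principle of on-line computation (Karlin et al., 1988). The ratio 2 is already attained by the methods cited in Sect. 1. The point here is that one stored number suffices, and that it need only be known approximately.

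**Lemma 3.** *Let $\kappa\ge1$. A threshold rule with $K_i/\kappa\le T_i\le K_i$ for all $i<m$ has ratio $1+\kappa$.*

*Proof.* Let the rule stop at step $\sigma$. If $\sigma<\tau$, then $P_\sigma+G_\sigma\le2K_\sigma\le2Z$. If $\sigma=\tau$, both $P_\sigma$ and $G_\sigma$ are at most $Z$. If $\sigma>\tau$, then $G_\sigma\le Z$ and

$$
P_\sigma\le K_{\sigma-1}\le\kappa T_{\sigma-1}<\kappa G_{\sigma-1}\le\kappa Z. \qquad\square
$$

**Proposition 4.** *The rule with $T_i=K_i$ has ratio 2. No greedy rule, whatever its set of states, has a ratio below $2-2/(H_D+1)$ on the instances with demand $D$.*

*Proof.* The first statement is Lemma 3 with $\kappa=1$.

For the second, apply a rule to $I(1)$ with list A and $\theta=2/(H_D+1)$. If it does not select the reserve supplier, it pays $\theta H_D=2-\theta$, while $Z\le1$.

Otherwise it selects the reserve supplier at some residual demand $r$, after paying some amount $P$. Choose an unused list supplier $u$ satisfying (5), and add $r-1$ copies of it to the instance. The run is unchanged and costs $P+1$, while now $Z\le\min\{1,P+\theta\}$. If $P+\theta\ge1$, the ratio is at least $P+1\ge2-\theta$. If $P+\theta<1$, it is at least

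$$
\frac{P+1}{P+\theta}=1+\frac{1-\theta}{P+\theta}\ge2-\theta. \qquad\square
$$

### 4.2 The amount of memory required

The rule of Prop. 4 has infinitely many states, and the proof of Prop. 2 uses an unrestricted range of costs. To connect the two results, let $C\ge2$ and let $\mathcal I(D,C)$ be the class of instances with demand $D$ and $1\le f_j+c_jb_j\le C$ for all $j$.

**Proposition 5.**

*(a) For every fixed $\epsilon>0$, some greedy rule with $O(\log D\cdot\log(CD))$ states has ratio $2+\epsilon$ on $\mathcal I(D,C)$.*

*(b) If a greedy rule has ratio $R<\frac12\sqrt{H_D}$ on $\mathcal I(D,C)$, with or without clean-up, then*

$$
|Q|\ge\frac{\lfloor\log C/(3\log D)\rfloor}{\lceil\log_2D\rceil+1}.
$$

*Proof.* (a) Rounding $P$ after every selection could lose many small payments. We therefore round the residual demand first, so that few updates are needed.

Fix $0<\delta\le1$. Let $g(r)$ be the largest integer power of $1+\delta$ not exceeding $r$, and put

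$$
\hat P_i=\sum_{h<i}p_h\big(g(r_h)-g(r_{h+1})\big).
$$

Summation by parts shows that $\hat P_i+p_ig(r_i)$ equals the sum in (3) with each $r_h$ replaced by $g(r_h)$. The coefficients $p_h-p_{h-1}$ are non-negative, so

$$
K_i/(1+\delta)\le\hat P_i+p_ig(r_i)\le K_i .
$$

At most $L=\lceil\log_{1+\delta}D\rceil$ terms of $\hat P_i$ are non-zero. Let the state $q$ start at zero. Whenever a non-zero term occurs, add it to $q$ and round the result down to an integer power of $1+\delta/L$. This update depends only on $q$, $r$ and the selected supplier. At step $i$ it gives $\exp(-\delta)\hat P_i\le q\le\hat P_i$.

Consider the threshold rule that gives a small supplier the score $q+e_jg(r)$. Lemma 3 applies with $\kappa=(1+\delta)\exp(\delta)$, which is at most $1+\epsilon$ for small $\delta$.

Since $1/D\le e_j\le C$, every non-zero state lies between $\delta\exp(-\delta)/D$ and $CD$. For fixed $\delta$, this range contains $O(L\log(CD))$ powers of $1+\delta/L$.

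(b) Use list A with $\theta=1/(4R)$, so that $\theta H_D>R$. Consider the instances $I(D^{3h})$ for $1\le h\le\lfloor\log C/(3\log D)\rfloor$. Their fixed charges are at least $D^2/(4R)\ge1$ and at most $C$. These instances, and those built from them in Lemma 2, thus belong to $\mathcal I(D,C)$.

On each of them, the rule selects the reserve supplier at some residual demand $k$. By (5), it leaves a list supplier $u$ with $\omega_u\le1/k$ unused. All list capacities equal 1, so the run passes through the residual demand

$$
r=\min\{D,2^{\lceil\log_2k\rceil}\}\le2k .
$$

Mark its configuration at that moment. At most $|Q|(\lceil\log_2D\rceil+1)$ different configurations can be marked.

If the asserted bound fails, two runs, on $I(V')$ and $I(V)$ with $V\ge D^3V'$, mark the same configuration. Since $RH_D<D^2$, Lemma 2 applies and gives

$$
1\le\tfrac14\big(H_D/D^3+2\big)<1,
$$

which is impossible. □

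In terms of bits, $\log_2\log_2C+2\log_2\log_2D+O(1)$ suffice for the ratio $2+\epsilon$. Any ratio below $\frac12\sqrt{H_D}$ requires $\log_2\log_2C-2\log_2\log_2D-O(1)$.

## 5 A random index rule

In on-line problems, random choices can often replace a running total (Raghavan and Snir, 1994). The same idea works here if the random choices are tied to the residual demand.

For every power of two $\rho$, draw $U_\rho$ uniformly from $(0,1]$. The draws are independent of each other and of the instance. Let $\rho(r)$ be the least power of two that is at least $r$, so that $r\le\rho(r)<2r$. At residual demand $r$, with $\rho=\rho(r)$, give supplier $j$ the score

$$
\begin{cases}
e_jr, & b_j<r,\\
f_j+c_jr, & r\le b_j<\rho,\\
\min\{f_j+c_jr,\ U_\rho(f_j+c_j\rho)\}, & b_j\ge\rho .
\end{cases}
$$

Every outcome of the draws is an index rule, and so is subject to Prop. 2. Nevertheless, no single instance is bad on average. Let $Z^{U}$ denote the cost of the solution obtained.

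**Proposition 6.** *Every instance of the SSFCTP satisfies $\mathbb E[Z^U]\le10Z$.*

*Proof.* The rule follows the basic sequence. It stops no later than the first step $\mu$ with $G_\mu\le p_\mu r_\mu$. Divide the steps $0,\dots,\mu$ into *phases* according to the value of $\rho(r_i)$. For phase $\rho$, define

$$
\begin{aligned}
w_\rho&=\max\big\{\min\{p_ir_i,G_i\}: i\text{ belongs to phase }\rho\big\},\\
\Gamma_\rho&=\min\{f_j+c_j\rho: b_j\ge\rho,\ j\text{ is unused when the phase begins}\}.
\end{aligned}
$$

The suppliers in the second minimum are big throughout the phase. Neither quantity depends on the draws, and $w_\rho\le Z$ by Lemma 1.

Let $E_\rho$ be the event $U_\rho\Gamma_\rho\le w_\rho$. These events are independent. If $E_\rho$ occurs, the rule stops in phase $\rho$ or earlier.

Call a phase *early*, *middle* or *late* according to whether $\rho$ is greater than, equal to or less than $\rho(r_\tau)$. In a late phase $\rho<r_\tau$, so the supplier attaining $G_\tau$ shows that $\Gamma_\rho\le Z$. Consequently,

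$$
w_\rho\le Z\Pr(E_\rho)\quad\text{for every late phase.} \tag{7}
$$

For each early phase, choose a step $i(\rho)$ attaining $w_\rho$. Then $i(\rho)<\tau$. For fixed $h$, the numbers $r_{i(\rho)}$ with $i(\rho)\ge h$ are at most $r_h$ and belong to different phases. Their sum is therefore at most

$$
r_h+\rho(r_h)\big(\tfrac12+\tfrac14+\cdots\big)\le3r_h .
$$

Using (3) and Lemma 1, we obtain

$$
\sum_{\rho\text{ early}}w_\rho\le\sum_{\rho\text{ early}}p_{i(\rho)}r_{i(\rho)}
\le3\sum_{h<\tau}(p_h-p_{h-1})r_h\le3Z. \tag{8}
$$

*The last supplier.* Suppose that the run ends with supplier $j$ at step $i$ of phase $\rho$. If its score is $f_j+c_jr_i$, its cost is at most $\min\{p_ir_i,G_i\}\le Z$. Otherwise its score is $U_\rho\Gamma_\rho$, the event $E_\rho$ occurs, and its cost is at most $\Gamma_\rho$. In a late phase this is again at most $Z$. In any other phase, the contribution of this case to the expected cost is at most $w_\rho$, because $\Gamma_\rho\Pr(E_\rho)\le w_\rho$ whenever $\Gamma_\rho$ is finite. By (8), the expected cost of the last supplier is at most $Z+Z+3Z=5Z$.

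*The small suppliers.* The steps before $\tau$ cost at most $P_\tau\le Z$. Consider the steps $i$ of phase $\rho$ with $\tau\le i<\mu$. Together they ship at most $\rho$ units. If $i$ is the last of them, they cost at most

$$
p_i\rho\le2p_ir_i\le2w_\rho ,
$$

where we use $p_ir_i<G_i$ for $i<\mu$. The middle phase thus contributes at most $2Z$.

A late phase is reached only if no event of a preceding late phase has occurred. By (7) and independence, its expected contribution is at most $2Z$ times the probability that it is the first late phase whose event occurs. These probabilities sum to at most 1.

The small suppliers therefore cost at most $Z+2Z+2Z=5Z$ in expectation. Adding the two parts proves the claim. □

## 6 Conclusions

This paper examined how far the adaptive greedy procedure for the SSFCTP can be improved by changing its index. A discount for suppliers that can meet the residual demand reduces the worst-case ratio from about $H_D$ to $1+\sqrt{H_D}$. With unrestricted costs, no deterministic index improves on this by more than 1, even with finite memory and clean-up. Constant ratios become possible if the rule keeps a rough record of the amount paid, or, in expectation, if the index is drawn at random.

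Two questions remain open. The constant 10 in Prop. 6 was not optimized, and the best expected ratio of a random index rule is unknown. Moreover, that rule uses the same random number throughout a phase. It is not clear whether a constant ratio is possible for a single-state rule that must draw its order afresh at every step.

## References

Aardal, K., van den Berg, P., Gijswijt, D., Li, S., 2015. Approximation algorithms for hard capacitated $k$-facility location problems. European Journal of Operational Research, 242, 358–368.

Angelopoulos, S., Borodin, A., 2004. The power of priority algorithms for facility location and set cover. Algorithmica, 40, 271–291.

Borodin, A., Nielsen, M. N., Rackoff, C., 2003. (Incremental) priority algorithms. Algorithmica, 37, 295–326.

Carnes, T., Shmoys, D. B., 2015. Primal-dual schema for capacitated covering problems. Mathematical Programming, 153, 289–308.

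Chauhan, S. S., Eremeev, A. V., Romanova, A. A., Servakh, V. V., 2004. Approximation of linear cost supply management problem with lower-bounded demands. In Proceedings of Discrete Optimization Methods in Production and Logistics, pp. 16–21. Omsk.

Csirik, J., Frenk, J. B. G., Labbé, M., Zhang, S., 1991. Heuristics for the 0-1 min-knapsack problem. Acta Cybernetica, 10, 15–20.

Dobson, G., 1982. Worst-case analysis of greedy heuristics for integer programming with nonnegative data. Mathematics of Operations Research, 7, 515–531.

Gens, G. V., Levner, E. V., 1979. Computational complexity of approximation algorithms for combinatorial problems. In Mathematical Foundations of Computer Science, Lecture Notes in Computer Science 74, pp. 292–300. Springer.

Görtz, S., Klose, A., 2006. Analysis of some greedy algorithms for the single-sink fixed-charge transportation problem. Working Paper 2006/6, Department of Operations Research, University of Aarhus.

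Herer, Y. T., Rosenblatt, M. J., Hefter, I., 1996. Fast algorithms for single-sink fixed charge transportation problems with applications to manufacturing and transportation. Transportation Science, 30, 276–290.

Karlin, A. R., Manasse, M. S., Rudolph, L., Sleator, D. D., 1988. Competitive snoopy caching. Algorithmica, 3, 79–119.

Preparata, F. P., 1979. An optimal real-time algorithm for planar convex hulls. Communications of the ACM, 22, 402–405.

Raghavan, P., Snir, M., 1994. Memory versus randomization in on-line algorithms. IBM Journal of Research and Development, 38, 683–707.
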